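\documentclass[11pt]{article}
\usepackage{mathptmx}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\zo}{\{0,1\}}
\newcommand{\poly}{{\rm poly}}
\newcommand{\opt}{{\rm opt}}
\newcommand{\Orb}{{\rm Orb}}
\newcommand{\Ext}{{\rm Ext}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Short lists with short programs from examples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given strings $x$ and $y$, we construct in polynomial time a list containing a program that maps $x$ to $y$ and $y$ to $x$, and whose length is within $O(1)$ of the information distance between them. More generally, take a fixed number of input--output examples of total length $n$, none mapping a string to itself. We determine how close a list computed in polynomial time can come to a shortest program, on a standard machine, that fits all the examples. The best worst-case overhead is $O(1)$, $\Theta(\log n)$ or $\Theta(n)$, according to the shape of the graph formed by the examples.
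\end{abstract}

\section{Introduction}

No algorithm finds a shortest program for a given $n$-bit string, but an algorithm can narrow the search to a few candidates. Bauwens, Makhlin, Vereshchagin and Zimand~\cite{bmvz} computed lists of size $O(n^2)$ that contain a program of minimal length up to $O(1)$, and proved that this size is optimal. In polynomial time they obtained overhead $O(\log n)$. Teutsch~\cite{teu} reached overhead $O(1)$ in polynomial time, and Zimand~\cite{zim} gave a direct proof with lists of size $n^{6+\delta}$.

In these results a program has only one job to do. What happens if it must fit several input--output examples? The best-known case is $x \mapsto y$, $y \mapsto x$. The minimal length of a program for these two examples is the \emph{information distance} of Bennett, G\'acs, Li, Vit\'anyi and Zurek~\cite{bglvz}. We show that short lists exist in this case, that they do not exist in general, and exactly where the boundary lies.

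Draw an arrow from the input of each example to its output, identifying equal strings. We call the resulting graph the \emph{pattern} of the examples. A vertex is an \emph{output} if some arrow enters it, and a \emph{source} otherwise. A \emph{broom} is a connected pattern in which every output can be reached from every source.

\begin{theorem}\label{t:main}
Fix a standard machine and a finite pattern without loops.
\begin{enumerate}
\item[(a)] If the pattern is a single arrow or a cycle, there is a polynomial-time list algorithm with overhead $O(1)$.
\item[(b)] If it is any other broom, there is a polynomial-time list algorithm with overhead $O(\log n)$. Every list algorithm with lists of polynomial size has overhead at least $\frac14\log n - O(1)$ on infinitely many instances.
\item[(c)] If it is not a broom, then for some $\epsilon>0$ every list algorithm with lists of size $O(2^{\epsilon n})$ has overhead at least $\epsilon n$ on infinitely many instances.
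\end{enumerate}
\end{theorem}

Here are the precise definitions. A machine $U$ is \emph{standard} if for each machine $V$ some polynomial-time translator $t$ satisfies $U(t(p),y)=V(p,y)$ and $|t(p)| \le |p|+O(1)$. We write $C(x \mid y)$ for plain Kolmogorov complexity with respect to $U$. A pattern is a partial function $\varphi$ from $[r]=\{1,\dots,r\}$ to itself, with domain $I \neq \emptyset$, such that $\varphi(i) \neq i$ and every vertex lies on some arrow $i \to \varphi(i)$. An \emph{instance} is a tuple $X=(x_1,\dots,x_r)$ of distinct strings of arbitrary lengths, and $n \ge 2$ is the length of its encoding, which is linear in the total length. A program $p$ \emph{fits} $X$ if $U(p,x_i)=x_{\varphi(i)}$ for all $i \in I$, and $\opt(X)$ is the minimal length of such a program. A \emph{list algorithm} is a total computable map from instances to finite lists of programs. Its \emph{overhead} on $X$ is the length of the shortest listed program that fits $X$, minus $\opt(X)$. A table of the examples always has overhead $O(n)$, so (c) is tight as well. Constants and degrees of polynomials may depend on the pattern and on $U$.

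Two examples already show all three behaviours. The best overhead is $O(1)$ for $x \mapsto y \mapsto x$. It is $\Theta(\log n)$ for $x \mapsto y \mapsto z$ and for $x \mapsto z$, $y \mapsto z$. It is $\Theta(n)$ for $x \mapsto y$, $z \mapsto w$. We state the first case separately.

\begin{corollary}\label{c:dist}
For every standard machine $U$ there is a polynomial-time algorithm that, given any strings $x$ and $y$, outputs a list containing a program $p$ with
\[
U(p,x)=y, \qquad U(p,y)=x, \qquad |p| \le \max\{C(x \mid y), C(y \mid x)\}+O(1).
\]
\end{corollary}

Taking $y$ empty gives back the theorem of~\cite{teu,zim}. If time is not restricted, the optimal list size also carries over.

\begin{theorem}\label{t:quad}
In case (a) there is a list algorithm with overhead $O(1)$ and lists of size $O(n^2)$. Every list algorithm with overhead $O(1)$ has lists of size $\Omega(n^2)$ on infinitely many instances.
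\end{theorem}

Short lists for one string correspond to graphs with on-line matching~\cite{bmvz}. Ours give lists for on-line edge colouring. The lists below are explicit, but we do not claim that the colouring strategy is efficient.

\begin{corollary}\label{c:colour}
There are a constant $c$ and a polynomial-time computable assignment of lists of strings to pairs $\{x,y\}$ with the following property. For all $n$ and $k$, the edges of any simple graph on $\zo^n$ of maximum degree at most $2^k$ can be properly coloured on-line so that each edge gets a string of length at most $k+c$ from its own list.
\end{corollary}

The quantity $\opt(X)$ has been studied for several patterns: for cycles in~\cite{bglvz,vit,bs}, for two arrows with a common output by Gorbunov~\cite{gor} and Muchnik~\cite{muc}, and for two disjoint arrows by Muchnik and Vereshchagin~\cite{mv}. Muchnik's theorem for several conditions yields lists of polynomial size and logarithmic overhead for the first two of these, but it uses random graphs and gives no polynomial time bound. Musatov, Romashchenko and Shen~\cite{mrs} reproved it with extractors. With the explicit extractors of~\cite{rrv,guv}, that approach gives lists of quasi-polynomial size and polylogarithmic overhead. The probabilistic polynomial-time compressor of Bauwens and Zimand~\cite{bz} also serves several conditions, with overhead $O(\log^2 n)$. Vereshchagin~\cite{ver} studies a different list problem, in which the input is itself a program.

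\medskip
\textbf{Proof overview.} The proofs in~\cite{teu,zim} use the disperser of~\cite{tuz}, which guarantees one good hash value for $x$. We have one decompression task for each example, and the value that is good for one task may be useless for another. An extractor with logarithmic seed and logarithmic entropy loss would make most values good, but we do not have an explicit one. Instead we hash in $r$ rounds. Each round mixes in a prefix of $x$, using a linear map whose seed is extracted from $x$ itself. The idea of cutting $x$ where just enough complexity remains to supply a seed comes from Ta-Shma's disperser~\cite{ts}. By linearity, moving a cut by one position changes all the relevant complexities only slightly. A fixed-point theorem then gives $r$ cuts that suit all the tasks together. For brooms we stack several such hash values, in the manner of layered source coding~\cite{hb}.

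Constant overhead needs another idea. Suppose that $C(y \mid x)$ is much smaller than $k=C(x \mid y)$. On input $x$ the decompressor should read only a short prefix of the program, so it must be told how much to read. We cannot spend $\log k$ bits on this, because on input $y$ all $k$ bits are needed. Nor can we discard unlucky requests, as in~\cite{bmvz,zim}, since a shorter description of $y$ given $x$ does not reduce $k$. We let the last bits of the program select a hash function. The decompressor applies it to its own input, and the result says how much to read. Since $x$ is still unpredictable given $y$, the programs that give the right instruction to $x$ look evenly spread from the side of $y$, and the instruction costs only $O(1)$ bits.

For the lower bounds we mask the short programs with tables that are random with respect to the given list algorithm.

\section{The proof of the upper bounds}

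We put $\ell=\lceil \log n\rceil$. We write $p[j]$ for the first $j$ bits of $p$, padding with zeros if necessary. Two standard facts are used throughout. The chain rule for complexity holds up to $O(\ell)$ for strings of length $O(n)$, under any condition. If a set of size at most $2^j$ can be enumerated from $y$ and $O(\ell)$ more bits, then its elements have complexity at most $j+O(\ell)$ given $y$. Several proofs choose large constants $c_1$ and $c_2$. For large $n$ these can be described in $\ell$ bits, so the constants hidden in $O(\ell)$ while we choose them do not depend on them.

\begin{definition}
A function $\Ext:\zo^N\times\zo^d\to\zo^m$ is a $(\kappa,\epsilon)$-extractor if $\Ext(u,s)$ is $\epsilon$-close to uniform whenever $u$ is uniform on a set of size at least $2^\kappa$ and the seed $s$ is uniform and independent of $u$. It is strong if $(s,\Ext(u,s))$ is $\epsilon$-close to uniform, and linear if $\Ext(\cdot,s)$ is linear over ${\rm GF}(2)$ for every $s$.
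\end{definition}

\begin{theorem}[Guruswami, Umans, Vadhan~\cite{guv}; Raz, Reingold, Vadhan~\cite{rrv}]\label{t:ext}
For all $\kappa \le N$ and $\epsilon>0$ there are polynomial-time computable $(\kappa,\epsilon)$-extractors with
\begin{enumerate}
\item $d=O(\log(N/\epsilon))$ and $m \ge \kappa/2$;
\item $d=\log N+O(\log\kappa\cdot\log(\kappa/\epsilon))$ and $m \ge \kappa-2\log(1/\epsilon)-O(1)$;
\item $d=O(\log^3(N/\epsilon))$ and $m \ge \kappa-O(\log^3(N/\epsilon))$, this one being strong and linear.
\end{enumerate}
\end{theorem}

The first two are from~\cite{guv}. The third is the version in~\cite{rrv} of Trevisan's extractor~\cite{tre}, built from a linear code.

\begin{theorem}[Naor, Naor~\cite{nn}]\label{t:nn}
\
\begin{enumerate}
\item In time $\poly(N/\beta)$ one can construct a multiset $A\subseteq\zo^N$ on which every nontrivial character has average at most $\beta$ in absolute value.
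\item From $O(q+\log(1/\epsilon)+\log\log N)$ random bits one can compute $N$ bits such that any $q'\le q$ of them take any prescribed values with probability $2^{-q'}\pm\epsilon$.
\end{enumerate}
\end{theorem}

Both polynomial-time algorithms rely on the following form of Muchnik's theorem for several conditions. Its proof is at the end of this section.

\begin{lemma}\label{l:hash}
For every $r$ there is a polynomial-time algorithm that maps each string $x$ of length $n\ge 2$ to a list $F(x)$ with the following property. For all strings $y_1,\dots,y_r$ there is $p\in F(x)$ such that, for every $i$ and with $k_i=C(x \mid y_i)$,
\begin{enumerate}
\item $C(p[j] \mid y_i)\ge j-O(\ell)$ for all $j\le k_i$;
\item $C(x \mid p[k_i],y_i)=O(\ell)$.
\end{enumerate}
\end{lemma}

The next lemma gives the function that tells the decompressor how much of the program to read.

\begin{lemma}\label{l:level}
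For every $r$ there are a constant $c_0$, a computable function $J_k(w,y)\in\{0,\dots,k\}$ defined for $|w|\ge k\ge 2$, and distributions $\mu_k$ on $\{0,\dots,k\}$ with $\mu_k(k)=1/2$ and all $\mu_k(j)\ge 1/(4k)$, such that the following holds whenever $c_0\log(n+k)\le k$.
\begin{enumerate}
\item For $|y|\le n$, the value $J_k(w,y)$ depends only on the last $c_0\log(n+k)$ bits of $w$.
\item For any at most $2r$ distinct strings $y_a$ of length at most $n$, any values $j_a$, and uniform $w$, the probability that $J_k(w,y_a)=j_a$ for all $a$ is within a factor $2$ of $\prod_a\mu_k(j_a)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let the class of $y$ be the least $e\ge1$ with $|y|+k\le 2^{2^e}$. Then $2^e\le 2\log(|y|+k)$. Put $t=\lceil\log k\rceil$ and $q=2r(t+1)$. Use Theorem~\ref{t:nn}(2), with $\epsilon=2^{-q}/(8r)$, to assign $t+1$ bits to every string of class $e$. This takes $O(2^e)$ random bits. We read them from consecutive disjoint segments of $w$, one for each class, starting from the end. If the first bit assigned to $y$ is $1$, or if $w$ is too short to contain the segment, let $J_k(w,y)=k$. Otherwise let it be the number formed by the other $t$ bits, modulo $k$. Let $\mu_k$ be the distribution obtained in this way from uniform bits. Different classes are independent, and each contributes a factor $1\pm 1/(8r)$ in (2).
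\end{proof}

\textbf{Proof of Theorem~\ref{t:main}(a) and Corollary~\ref{c:dist}.}
\medskip

For an instance $X$, let $k_i=C(X \mid x_i)$ for $i\in I$, and let $k(X)=\max_{i \in I} k_i$. We first recall from~\cite{bglvz,bs} why
\begin{equation}\label{e:opt}
\opt(X)=k(X)+O(1).
\end{equation}
Every vertex is reachable from every $i\in I$, so iterating a fitting program on $x_i$ produces $X$. Conversely, for a given $k$ enumerate the instances with $k(X)\le k$. Each shares an input string with fewer than $r2^{k+1}$ others. So we can greedily colour them with strings of one length $k+O(1)$, giving different colours to instances that share an input. A colour and an input then determine the instance. For the cycle of length two, (\ref{e:opt}) shows that part (a) implies the corollary (if $x=y$, list a program for the identity).

Let $\delta=(r2^{r+5})^{-2}$ and fix an integer $c$ with $2^{1-c}\le\delta^2$. Let $c_1$ be a large integer, let $c_2$ be an integer large compared with $c_1$, and put $G=c_2\ell$. Let $A\subseteq\zo^{2n}$ be given by Theorem~\ref{t:nn}(1) with $\beta=2^{-c_1\ell}$. For $(r+1)G<k\le 2n$ define the \emph{palette}
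\[
P_k(X)=\{w\in\zo^{k+c} : w[k-rG]=p[k-rG]\oplus\alpha[k-rG] \mbox{ for some } p\in F(X),\ \alpha\in A\}.
\]
For other $k$ the palette is empty. It can be listed in polynomial time. The \emph{key of $w$ at $y$} is the prefix $w[J_k(w,y)+c]$. The decompressor $V$ is as follows.

\medskip
\noindent\fbox{\parbox{0.96\textwidth}{
On program $w_0$ and input $y$, put $k=|w_0|-c$ and run this process, which depends only on $k$.

\smallskip
Enumerate all pairs $(X,w)$ such that $w\in P_k(X)$ and $C(X \mid x_i)\le J_k(w,x_i)$ for all $i\in I$. When a pair appears, check that $X$ has no colour yet and that, for each $i\in I$, the key of $w$ at $x_i$ has not been taken at $x_i$. If so, $X$ receives the colour $w$ and takes each of these keys at the corresponding $x_i$.

\smallskip
When the key of $w_0$ at $y$ is taken at $y$, by an instance $X$ with $x_i=y$, output $x_{\varphi(i)}$.
}}
\medskip

The colour of an instance is a $V$-program that fits it. Our list consists of the translations of all elements of all palettes of $X$, and of all $U$-programs of length at most $(r+1)G+O(1)$. By (\ref{e:opt}), the latter cover the cases where $n$ is bounded or $k(X)\le(r+1)G$. So fix $X$ with $n$ large and $k=k(X)>(r+1)G$. It remains to show that $X$ receives a colour in the process for $k$.

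Let $T(y,j)$ be the set of keys of length $j+c$ that are ever taken at $y$. It can be enumerated from $y,j,k$. An instance takes at most one key at $y$, and takes one of this length only if its complexity given $y$ is at most $j$. Hence $T(y,j)$ has density at most $2^{1-c}\le\delta^2$ in $\zo^{j+c}$.

The $r$ intervals $(k-aG-c,\;k-(a-1)G-c]$, $a\in[r]$, are disjoint, and at most $r-1$ of the $k_i$ differ from $k$. Choose $a$ whose interval contains no $k_i$, and put $m=k-aG$. Each $i\in I$ is then either \emph{low}, with $k_i+c\le m$, or \emph{high}, with $k_i>m+G-c$. We will find $w\in P_k(X)$ such that
\begin{equation}\label{e:goal}
\begin{array}{lll}
J_k(w,x_i)=k_i, & w[k_i+c]\notin T(x_i,k_i) & \mbox{for low } i,\\
J_k(w,x_i)=k, & w\notin T(x_i,k) & \mbox{for high } i.
\end{array}
\end{equation}
This suffices. The pair $(X,w)$ is enumerated and its keys are never taken, so $X$ already has a colour when the pair appears. We choose $w=vu$ in two steps, with $|v|=m$.

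\emph{Choosing $v$.} Let $p\in F(X)$ be given by Lemma~\ref{l:hash} for the conditions $x_i$. For low $i$ put $m_i=k_i+c$ and $B_i=T(x_i,k_i)$. For high $i$ put $m_i=m$, and let $B_i$ consist of the $m$-bit strings for which more than a $\delta$ fraction of the extensions to length $k+c$ lie in $T(x_i,k)$. In both cases $B_i$ has density at most $\delta$ in $\zo^{m_i}$, and $C(p[m_i] \mid x_i)\ge m_i-O(\ell)$.

The function $z\mapsto\Pr_{\alpha\in A}[z\oplus\alpha[m_i]\in B_i]$ has mean at most $\delta$, and by Parseval's identity its variance is at most $\beta^2$. So it exceeds $2\delta$ on at most a $\beta^2/\delta^2$ fraction of all $z$. Those $z$ can be enumerated from $x_i$ and $O(\ell)$ bits, so they have complexity at most $m_i-2c_1\ell+O(\ell)$ given $x_i$. For large $c_1$, the string $p[m_i]$ is not among them. As $2\delta r<1$, there is $\alpha\in A$ such that $v=p[m]\oplus\alpha[m]$ satisfies $v[m_i]\notin B_i$ for all $i\in I$. By Lemma~\ref{l:hash}(2),
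\begin{equation}\label{e:low}
C(X \mid v,x_i)\le\log|A|+O(\ell)\qquad\mbox{for low } i.
\end{equation}

\emph{Choosing $u$.} Let $u$ be uniform in $\zo^{aG+c}$. Then $vu\in P_k(X)$ always. For large $c_2$ we have $G\ge c_0\log(n+k)$, so Lemma~\ref{l:level}(2) applies to $w=vu$. Consider tuples $Y=(y_i)_{i\ {\rm low}}$ of distinct strings of length at most $n$. Let $\mathcal E(Y)$ be the event that $J_k(vu,y_i)=k_i$ for all low $i$, and put $\pi=\prod_{i\ {\rm low}}\mu_k(k_i)\ge(4k)^{-r}$. Let $Y^*=(x_i)_{i\ {\rm low}}$. Fix a high index $h$, and let $\mathcal T$ be the event $vu\in T(x_h,k)$. Since $v\notin B_h$, we have $\Pr[\mathcal T]\le\delta$. We claim that
\begin{equation}\label{e:claim}
\Pr[\mathcal T \mid \mathcal E(Y^*)]\le4\sqrt\delta.
\end{equation}

This is clear if there is no low index. Otherwise, call $Y$ \emph{blocked} if $\Pr[\mathcal T \mid \mathcal E(Y)]>4\sqrt\delta$. Suppose that there are $M=\lceil1/\pi\rceil$ blocked tuples, no two having a string in common, and let $Z$ count how many of their events occur. Lemma~\ref{l:level}(2) gives
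\[
\mathbb E[Z\cdot 1_{\mathcal T}]>2\sqrt\delta\,M\pi,\qquad
\mathbb E[Z^2]\le2M\pi+2M^2\pi^2\le4M^2\pi^2 .
\]
This contradicts the Cauchy--Schwarz inequality.

Now enumerate the blocked tuples, using $v$, $x_h$ and $O(\ell)$ bits, and keep each one that has no string in common with those kept earlier. Fewer than $M$ are kept. If $Y^*$ were blocked, some low $x_i$ would occur in a kept tuple, and so $C(x_i \mid v,x_h)=O(\ell)$. With (\ref{e:low}) this gives $k_h\le m+\log|A|+O(\ell)$. Since $\log|A|=O(c_1\ell)$, for large $c_2$ this contradicts $k_h>m+G-c$. This proves (\ref{e:claim}).

Condition on $\mathcal E(Y^*)$. By (\ref{e:claim}), the probability that $vu\in T(x_h,k)$ for some high $h$ is at most $4r\sqrt\delta=2^{-r-3}$. By Lemma~\ref{l:level}(2), the probability that $J_k(vu,x_h)=k$ for all high $h$ is at least $2^{-r-2}$. So some $u$ gives (\ref{e:goal}).~\qed
\medskip

\textbf{Proof of the upper bound in Theorem~\ref{t:main}(b).}
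\medskip

Let $\Orb(i)$ be the set of vertices reachable from $i$, including $i$. The outputs of a broom form one orbit: that of $\varphi(i)$ for any source $i$, or a cycle if there is no source. So the orbits of the outputs form a chain $A_1\subset\dots\subset A_m$. Let $Z_a=(x_j)_{j\in A_a}$, and let $Z_0$ be empty. Define the level $a(i)$ of $i\in I$ by $A_{a(i)}=\Orb(i)$ if $i$ is an output, and by $a(i)=m$ if $i$ is a source. Then $Z_{a(i)}$ contains $x_{\varphi(i)}$, and it contains $x_i$ if $a(i)<m$.

Let $p$ be a shortest program that fits $X$. Put $S_a=C(p \mid Z_a)$ for $0\le a<m$, and $S_m=0$. Let $a=a(i)$ and $b<a$. Iterating $p$ on $x_i$ produces $Z_a$, so by the chain rule
\begin{equation}\label{e:rates}
S_b\ge C(p,Z_a \mid Z_b,x_i)-O(1)\ge C(Z_a \mid Z_b,x_i)+S_a-O(\ell).
\end{equation}
Let $R_e=\max\{0,S_{e-1}-S_e\}$. Since $S_{e-1}\ge S_e-O(1)$, we have $\sum_e R_e\le\opt(X)+O(1)$.

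We choose strings $h_1,\dots,h_m$ in order, writing $H_e=(h_1,\dots,h_e)$. Apply Lemma~\ref{l:hash} to $Z_e$ with the conditions $(x_i,H_{e-1})$, $i\in I$, and let $h_e$ be the first $R_e$ bits of the result. Fix $i$ and $a=a(i)$. Call $e$ \emph{complete} if $R_e\ge C(Z_e \mid x_i,H_{e-1})$. For complete $e$ we have $C(Z_e \mid x_i,H_e)=O(\ell)$, and for the others $C(h_e \mid x_i,H_{e-1})\ge R_e-O(\ell)$.

We claim that $C(Z_a \mid x_i,H_a)=O(\ell)$. Let $b$ be the last complete index up to $a$, or $0$ if there is none. If $b=a$ we are done. Otherwise, by (\ref{e:rates}),
\[
C(H_a \mid x_i,H_b)\ge S_b-S_a-O(\ell)\ge C(Z_a \mid Z_b,x_i)-O(\ell)\ge C(Z_a \mid x_i,H_b)-O(\ell).
\]
Since $C(H_a \mid Z_a)=O(\ell)$, the chain rule gives the claim.

So a program that fits $X$ can be written as $h_1\cdots h_m$ with $O(\ell)$ extra bits. These give the numbers $R_e$, the lengths and a few bits of the $x_i$ that let us recognize $i$ from $x_i$, and for each $i$ a program that computes $x_{\varphi(i)}$ from $x_i$ and $H_{a(i)}$. We list the translations of all such strings, over all lengths $R_e=O(n)$, all elements of the lists $F(Z_e)$, and all values of the extra bits.~\qed
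\medskip

\textbf{Proof of Theorem~\ref{t:quad}.}
\medskip

For the lower bound, let one output of the instance be a long string $x$ and fix all the other strings. Then $\opt(X)\le C(x)+O(1)$, and a fitting program translates into a program for $x$. So the bound follows from~\cite[Theorem~1.4]{bmvz}, which says that computable lists with $O(1)$-short programs for $x$ have size $\Omega(|x|^2)$ infinitely often.

For the upper bound we adapt the tight-set method of Feldman, Friedman and Pippenger~\cite{ffp}; see also~\cite{bzhall}. Put $\epsilon=1/(4r)$, $\eta=\epsilon/6$ and $d(X)=(2|X|+2)/\epsilon$. For a set $S$ of instances let $d(S)=\sum_{X\in S}d(X)$. Fix $k$, and let $M=2^{k+c}$, with $c$ a constant such that $\eta M\ge2^{k+1}/\epsilon+2^k$. We consider only the finitely many instances with $d(X)\le2^k$.

Let $\Gamma(X)$ consist of $d(X)$ independent random elements of $\zo^{k+c}$, and let $\Gamma(S)=\bigcup_{X \in S}\Gamma(X)$. If $d=d(S)\le\eta M$, then $|\Gamma(S)|<(1-\epsilon)d$ has probability at most $\binom{d}{\epsilon d}\eta^{\epsilon d}\le2^{-\epsilon d}$. The sum over nonempty $S$ is at most $\prod_X(1+4^{-|X|-1})-1\le e^{1/2}-1<1$. So exhaustive search finds $\Gamma$ with
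\begin{equation}\label{e:expand}
|\Gamma(S)|\ge(1-\epsilon)d(S)\qquad\mbox{whenever } d(S)\le\eta M.
\end{equation}

We enumerate the instances with $k(X)\le k$ and colour each from $\Gamma(X)$, so that instances sharing an input get different colours. For each string $y$ we keep a set $R$ of \emph{protected} instances, which need not have been enumerated. Each $X\in R$ owns $(1-2\epsilon)d(X)$ private colours from $\Gamma(X)$. The set $T$ consists of the private colours and the colours already used at $y$, of which there are fewer than $2^{k+1}$. Call a set $S$ disjoint from $R$ \emph{small} if $d(S\cup R)\le\eta M$. We maintain $d(R)\le\eta M$, $\Gamma(R)\subseteq T$, and
\begin{equation}\label{e:hall}
|\Gamma(S)\setminus T|>(1-2\epsilon)d(S)\qquad\mbox{for all nonempty small } S.
\end{equation}
Initially $R$ and $T$ are empty and (\ref{e:expand}) applies. By (\ref{e:expand}) we always have $(1-\epsilon)d(R)\le|T|\le2^{k+1}+(1-2\epsilon)d(R)$. Hence $d(R)\le2^{k+1}/\epsilon$, and each unprotected instance forms a small set.

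A colour in $\Gamma(X)$ is available to $X$ at $y$ if it is private to $X$ or lies outside $T$. At most $2\epsilon d(X)$ colours are unavailable at each input of $X$, and $2\epsilon r\,d(X)<|\Gamma(X)|$. So when $X$ is enumerated we can give it a colour available at all its inputs. At each input this adds at most one element to $T$, so (\ref{e:hall}) still holds with $\ge$. If a nonempty small $S$ attains equality, Hall's theorem splits $\Gamma(S)\setminus T$ into private sets for the members of $S$, and we move $S$ into $R$. The weak inequality survives for each new small set $S'$, because it held for $S\cup S'$. We repeat this until (\ref{e:hall}) is restored.

A colour and an input determine the instance. The list of $X$ consists of the translations of $\Gamma(X)$ for $\log d(X)\le k\le n+O(1)$, and of all programs of length at most $\log d(X)+O(1)$. It has size $O(n^2)$, and by (\ref{e:opt}) its overhead is $O(1)$.~\qed
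\medskip

\textbf{Proof of Corollary~\ref{c:colour}.}
\medskip

We use the lists of Corollary~\ref{c:dist}, with each pair in lexicographic order, and the game argument of~\cite[Theorem~2.4]{bmvz}. For given $c,n,k$, on-line colouring is a finite game. Suppose that for every $c$ the player who presents the edges wins for some $n,k$. Such a pair and a winning strategy can be computed from $c$. Answer each edge $\{x,y\}$ presented by this strategy with the first listed program of length at most $k+c$ that is found to map $x$ to $y$ and $y$ to $x$. The play can be simulated from $c$, so $C(x \mid y)$ and $C(y \mid x)$ are at most $k+O(\log c)$ for every presented edge. For large $c$ an answer is therefore always found. Two edges at $x$ cannot get the same program, so the strategy loses, a contradiction.~\qed
\medskip

We turn to Lemma~\ref{l:hash}. It needs two auxiliary facts. The first is the usual translation of the extractor property into the language of complexity.

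\begin{lemma}\label{l:kext}
Let $\Ext$ be a $(\kappa,2^{-e})$-extractor from Theorem~\ref{t:ext}, with all lengths and $e$ bounded by $O(n)$. Suppose $C(u \mid y)\ge\kappa+c'\ell$, where $c'$ is a suitable constant. Call a seed $s$ bad if $C(\Ext(u,s) \mid y)<m-e$. Then at most a $2^{1-e}$ fraction of the seeds are bad, and each bad seed has $C(s \mid u,y)\le d-e+O(\ell)$. For a strong extractor the same holds with $C(\Ext(u,s) \mid y,s)$ in the definition of bad.
\end{lemma}

\begin{proof}
The outputs (or seed--output pairs) of complexity below $m-e$ have density less than $2^{-e}$. So fewer than $2^\kappa$ strings have more than a $2^{1-e}$ fraction of bad seeds. These strings can be enumerated from $y$ and $O(\ell)$ bits, so $u$ is not one of them. The bad seeds of $u$ can be enumerated from $u$, $y$ and $O(\ell)$ bits.
\end{proof}

The second is a covering statement of the Knaster--Kuratowski--Mazurkiewicz type. We derive it from the Poincar\'e--Miranda theorem~\cite{kul}: if continuous functions $f_1,\dots,f_r$ on $[0,n]^r$ satisfy $f_j\le0$ on the face $b_j=0$ and $f_j\ge0$ on the face $b_j=n$, then they have a common zero.

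\begin{lemma}\label{l:top}
Let $g_{i,j}$, for $i,j\in[r]$, be continuous on $[0,n]^r$, positive on the face $b_j=0$ and negative on the face $b_j=n$. Then there is a point $b$ such that for every $i$ there is $j$ with $g_{i,j}(b)=0$ and $g_{i,j'}(b)>0$ for all $j'>j$.
\end{lemma}

\begin{proof}
Put $\psi_{i,0}=\max\{0,\min\{g_{i,1},\dots,g_{i,r}\}\}$ and, for $j\in[r]$,
\[
\psi_{i,j}=\max\{0,\min\{-g_{i,j},g_{i,j+1},\dots,g_{i,r}\}\}.
\]
Let $\psi_j=\sum_i\psi_{i,j}$. On the face $b_j=0$ we have $\psi_j=0$, and on the face $b_j=n$ we have $\psi_{j-1}=0$. So the functions $\psi_j-\psi_{j-1}$ have a common zero $b$, where $\psi_0=\dots=\psi_r$. For each $i$ at most one $\psi_{i,j}(b)$ is positive, so the $r+1$ numbers $\psi_j(b)$ cannot all be positive. Hence all $\psi_{i,j}(b)$ vanish. For each $i$, this says that some $g_{i,j}(b)$ is nonpositive and that the last such value is not negative.
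\end{proof}

\textbf{Proof of Lemma~\ref{l:hash}.}
\medskip

We may assume that $n$ is large. It is enough to prove the following statement.

\begin{quote}
$(*)$ If $C(x \mid y_i)\ge m$ for all $i\in[r]$, then from $x$ and $O(\ell)$ bits of advice one can compute in polynomial time a string $z$ of length $m$ with $C(z \mid y_i)\ge m-O(\ell)$ for all $i$.
\end{quote}

Indeed, order the conditions so that $0=k_0\le k_1\le\dots\le k_r$. Suppose that $p[k_{j-1}]$ has been chosen and has complexity at least $k_{j-1}-O(\ell)$ given $y_i$, for all $i\ge j$. For these $i$ we have $C(x \mid y_i,p[k_{j-1}])\ge k_j-k_{j-1}-O(\ell)$. So $(*)$, with $O(\ell)$ padding bits, supplies the next $k_j-k_{j-1}$ bits, and by the chain rule $C(p[k_j] \mid y_i)\ge k_j-O(\ell)$ for all $i\ge j$. This implies (1). The list $F(x)$ ranges over all values of the advice. Thus $C(p[k_i] \mid x)=O(\ell)$, and (2) follows from (1) by the chain rule.

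To prove $(*)$, put $\tau=\ell^4$ and $m_j=m-(4+2j)\tau$ for $0\le j\le r$. We first find a string $v$ of length $\max\{m_r,0\}$ with $C(v \mid y_i)\ge|v|-O(\ell)$ for all $i$. For this step we may assume $m_r>0$.

Let $c_1$ and $c_2-c_1$ be large. By Theorem~\ref{t:ext}(3) there are strong linear $(m_j+\tau/2,\,2^{-c_2\ell})$-extractors
\[
L_j:\zo^{m_{j-1}+n}\times\zo^d\to\zo^{m_j},\qquad j\in[r],
\]
with a common seed length $d=O((c_2\ell)^3)$; we may truncate outputs and pad seeds. Let $\Ext$ be a $(2d,2^{-c_1\ell})$-extractor on $\zo^n$ with $d$ output bits, from Theorem~\ref{t:ext}(1). Its seeds have length $O(c_1\ell)$. Choose such seeds $\sigma_1,\dots,\sigma_r$ so that $\sigma_j$ is incompressible given $x,y_1,\dots,y_r,\sigma_1,\dots,\sigma_{j-1}$. Put $s_j=\Ext(x,\sigma_j)$ and $Y_{i,j}=(y_i,s_1,\dots,s_{j-1})$.

For a vector of cuts $b\in\{0,\dots,n\}^r$ define
\[
v_0=0^{m_0},\qquad u_j=v_{j-1}\,x[b_j]\,0^{n-b_j},\qquad v_j=L_j(u_j,s_j),
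\]
and let $h_{i,j}(b)=C(x \mid u_j,Y_{i,j})$. For every $b$, $i$ and $j$,
\begin{equation}\label{e:round}
h_{i,j}(b)\ge\tau \ \mbox{ and }\ C(u_j \mid Y_{i,j})\ge m_j+\tau
\quad\Longrightarrow\quad C(v_j \mid Y_{i,j+1})\ge m_j-c_2\ell .
\end{equation}
To see this, note that $u_j$ and $Y_{i,j}$ can be computed from $x,y_i,\sigma_1,\dots,\sigma_{j-1}$ and $O(\ell)$ bits. So $C(\sigma_j \mid x,u_j,Y_{i,j})\ge|\sigma_j|-O(\ell)$. As $c_1$ is large, Lemma~\ref{l:kext} shows that $\sigma_j$ is not bad for $x$ under the condition $(u_j,Y_{i,j})$. That is, $C(s_j \mid u_j,Y_{i,j})\ge d-c_1\ell$. As $c_2-c_1$ is large, the same lemma shows that $s_j$ is not a bad seed of $L_j$ for $u_j$ under the condition $Y_{i,j}$. This is (\ref{e:round}).

The functions $h_{i,j}$ have three further properties.
\begin{itemize}
\item If $b_j=0$, then $h_{i,j}(b)\ge m-m_{j-1}-rd-O(\ell)>2\tau$.
\item If $b_j=n$, then $h_{i,j}(b)=O(\ell)<2\tau$.
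\item If $b$ and $b'$ differ by at most $1$ in each coordinate, then $|h_{i,j}(b)-h_{i,j}(b')|\le\tau$. Indeed, in each round the two padded prefixes of $x$ differ in at most one bit. By linearity, $u_j(b)\oplus u_j(b')$ can be computed from these differences and $s_1,\dots,s_{j-1}$. So the two complexities differ by $O(\ell)$.
\end{itemize}

Extend $h_{i,j}-2\tau$ multilinearly to each unit cell of $[0,n]^r$, and apply Lemma~\ref{l:top}. Let $b$ be a corner of a cell that contains the point obtained. For every $i$ there is then an index $j$ with
\[
\tau\le h_{i,j}(b)\le3\tau,\qquad h_{i,j'}(b)\ge\tau\quad\mbox{for all } j'>j.
\]
In round $j$ we have $C(u_j \mid Y_{i,j})\ge m-rd-3\tau-O(\ell)\ge m_j+\tau$, so (\ref{e:round}) applies. It also applies in every later round $j'$, since by induction
\[
C(u_{j'} \mid Y_{i,j'})\ge m_{j'-1}-c_2\ell-O(\ell)\ge m_{j'}+\tau .
\]
So $v=v_r$ has the required complexity given every $y_i$. The advice is $m,b,\sigma_1,\dots,\sigma_r$.

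There remain $m'=m-|v|=O(\ell^4)$ bits to produce, and $C(x \mid y_i,v)\ge m'-O(\ell)$ for all $i$. If $m'=O(\ell)$, we pad with zeros. Otherwise apply to $x$ the extractor of Theorem~\ref{t:ext}(2), with $\kappa=m'-O(\ell)$ and a constant error below $1/(2r)$. Its seed has length $\log n+O(\log^2\ell)$. By Lemma~\ref{l:kext}, some seed is bad under none of the $r$ conditions $(y_i,v)$. Append the corresponding output to $v$ and pad to length $m$. The chain rule gives $(*)$.~\qed
\medskip

\textbf{Note.} Lemma~\ref{l:hash} provides one element of the list that is good for all $r$ conditions. It does not say that most elements are good, so it does not give an extractor. We have not optimized the degrees of the polynomials, and for a single arrow we claim no improvement on the list size of~\cite{zim}.

\section{The proof of the lower bounds}

Fix a list algorithm $f$. In both proofs we build a machine $V$ and instances that have $V$-programs of length $k$, so that $\opt(X)\le k+O(1)$. We put $K=2^k$ and let $W$ be the set of programs of length less than $k+s$. We show that for one of these instances no program in $f(X)\cap W$ fits, so the overhead is at least $s-O(1)$. Each $x_i$ begins with a code of $i$. This makes the strings distinct and tells $V$ which arrow to follow.
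\medskip

\textbf{Proof of the lower bound in Theorem~\ref{t:main}(b).}
\medskip

The pattern has a source $a$ and another vertex $b\in I$. Note that $\varphi(b)\notin\{a,b\}$. For large $s$ put $q=2^s$, $k=q^2$ and $h=q^4$. For $\nu\in\zo^{2h}$, $\beta\in\zo^h$ and $\beta'\in\zo^k$, let $X(\nu,\beta,\beta')$ be the instance in which $x_a$ holds $\nu$, $x_b$ holds $\beta$, and every other string holds $(\beta,\beta')$. Its length is $n=\Theta(q^4)$, so $s=\frac14\log n-O(1)$. Let $L(\nu,\beta,\beta')$ be the part of its list that lies in $W$. These sets have size at most $D=\poly(q)$.

Call a table $\rho:\zo^h\to\zo^k$ \emph{predictable} if there are $\nu$, $\beta'$, a set $B\subseteq\zo^h$ of size $2^{h-1}$, and sets $Q(\beta)\subseteq L(\nu,\beta,\beta')$ of size at most $2q$ for $\beta\in B$, such that $\rho$ takes at most $2q$ values on each class $\{\beta\in B: Q(\beta)=Q\}$.

There are at most $2^{2h+k}\,2^{2^h}(D+1)^{2q\cdot2^{h-1}}$ choices of $\nu,\beta',B$ and the sets $Q(\beta)$. There are at most $2^{2q(k+s)}\le2^{4q^3}$ possible sets $Q$, so the permitted values for all classes are described by $2qk\cdot2^{4q^3}=o(2^h)$ bits. A random table takes only permitted values on $B$ with probability at most $(2q/K)^{2^{h-1}}$. Hence the logarithm of the probability that it is predictable is at most
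\[
2^{h-1}\bigl(2+2q\log(D+1)+\log(2q)-k\bigr)+o(2^h)<0 .
\]
Let $\rho$ be the first table that is not predictable. It can be computed from $k$.

We define $V$ on a program $z\in\zo^k$. On $x_i$ with $i\notin\{a,b\}$ it reads off $x_{\varphi(i)}$, which is possible because no arrow enters $a$. On $x_b$ it sets $\beta'=z\oplus\rho(\beta)$ and outputs $x_{\varphi(b)}$.

On $x_a$ it reads $\nu$ as a number, and runs $U(w,x_b)$ for all $w\in W$ and all $\beta$ until $\nu$ of these computations have halted. Let $P(\beta,\beta')$ be the set of those $w$ seen to map the string $x_b$ holding $\beta$ to the string $x_{\varphi(b)}$ holding $(\beta,\beta')$. For fixed $\beta$ these sets are disjoint and $|W|<qK$, so at least half of them have size at most $2q$. Hence for some $\beta'$ we have $|P(\beta,\beta')|\le2q$ for at least half of all $\beta$. Put $Q(\beta)=P(\beta,\beta')\cap L(\nu,\beta,\beta')$. Since $\rho$ is not predictable, there are $\beta_0,\dots,\beta_{2q}$ with distinct values $\rho(\beta_j)$ and with the same set $Q(\beta_j)=Q$ of size at most $2q$. The machine finds the first such $\beta',\beta_0,\dots,\beta_{2q}$. If $z=\beta'\oplus\rho(\beta_j)$, it outputs the string $x_{\varphi(a)}$ of the instance $X_j=X(\nu,\beta_j,\beta')$.

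Now let $\nu$ be the true number of halting computations, which is less than $2^{2h}$. Each $X_j$ has the $V$-program $\beta'\oplus\rho(\beta_j)$. A program in $f(X_j)\cap W$ that fits $X_j$ must lie in $Q$. The $2q+1$ instances share the input $x_a$ and need different outputs on it, so no program fits two of them. Thus one of them has no fitting program in $f(X_j)\cap W$.~\qed
\medskip

\textbf{Proof of Theorem~\ref{t:main}(c).}
\medskip

There are $a,b\in I$ with $b\notin\Orb(a)$ and $a,\varphi(a)\notin\Orb(b)$. Indeed, if the pattern has no source, it is a union of at least two cycles, and we take $a$ and $b$ in different ones. Otherwise some output $\varphi(a)$ is not reachable from some source $b$, and this pair works.

For large $k$ take $\alpha,\beta\in\zo^{5k}$ and $\alpha',\beta'\in\zo^k$. Define an instance of length $n=\Theta(k)$ by letting $x_i$ hold
\[
\begin{array}{ll}
\alpha \ \mbox{ if } a\in\Orb(i),\qquad & \alpha' \ \mbox{ if } \varphi(a)\in\Orb(i) \mbox{ and } i\ne a,\\
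\beta \ \mbox{ if } b\in\Orb(i), & \beta' \ \mbox{ if } i\ne b .
\end{array}
\]
For $i\in I\setminus\{a,b\}$, the string $x_i$ holds everything that $x_{\varphi(i)}$ holds. The string $x_b$ holds only $\beta$, while $x_{\varphi(b)}$ holds $\beta'$ and possibly $\beta$. The string $x_a$ holds only $\alpha$ and $\beta'$, while $x_{\varphi(a)}$ holds $\alpha'$, $\beta'$ and possibly $\alpha$.

Let $D\ge1$ be the largest size of a list for these instances, and put $s=k-\lceil\log D\rceil-5$. If $D=O(2^{\epsilon n})$ and $\epsilon$ is small, then $s\ge k/2$ and $s-O(1)\ge\epsilon n$. Let $L(\alpha,\alpha',\beta,\beta')$ be the part of the list that lies in $W$. Put $\theta=2^{-s-3}$ and $\eta=2^{-2k-2}$. Define the set of \emph{popular} programs
\[
Q(\beta,\beta')=\{w : \Pr_{\alpha,\alpha'}[w\in L(\alpha,\alpha',\beta,\beta')]>\theta\},
\]
and let $\lambda(w,\beta')=\Pr_\beta[w\in Q(\beta,\beta')]$. Each set $Q(\beta,\beta')$ has size at most $D/\theta$, so $\sum_w\lambda(w,\beta')\le D/\theta\le K/4$.

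There are tables $\pi,\rho:\zo^{5k}\to\zo^k$ such that, for all $w\in W$, $z\in\zo^k$ and $\beta'$,
\begin{align}
\Pr_\alpha[w\in L(\alpha,z\oplus\pi(\alpha),\beta,\beta')]&\le2\theta
\qquad\mbox{for all $\beta$ with } w\notin Q(\beta,\beta'),\label{e:pi}\\
\Pr_\beta[\rho(\beta)=z\oplus\beta' \mbox{ and } w\in Q(\beta,\beta')]&\le\lambda(w,\beta')/K+\eta.\label{e:rho}
\end{align}
Indeed, for random tables each left side is an average of $2^{5k}$ independent indicators, with expectation at most $\theta$ and $\lambda(w,\beta')/K$ respectively. By Hoeffding's inequality, each of the $2^{O(k)}$ requirements fails with probability at most $\exp(-2^{k-3})$. The machine $V$ finds such tables by search. On a program $z\in\zo^k$ it uses $\alpha'=z\oplus\pi(\alpha)$ on input $x_a$ and $\beta'=z\oplus\rho(\beta)$ on input $x_b$. On the other inputs it reads off the output.

Choose $\alpha,\beta,z$ uniformly and define $\alpha',\beta'$ by these formulas. The resulting instance has the $V$-program $z$. If a listed program from $W$ fits it, then one of two events occurs.

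\emph{An unpopular listed program $w$ maps $x_b$ to $x_{\varphi(b)}$.} Fix $\beta$ and $w$. The value $U(w,x_b)$ determines $\beta'$ and hence $z$. This $z$ has probability $1/K$, and then by (\ref{e:pi}) the program $w$ is unpopular and listed with probability at most $2\theta$. So the event has probability at most $2\theta|W|/K\le1/4$.

\emph{A popular program $w$ maps $x_a$ to $x_{\varphi(a)}$.} Fix $\alpha$. For each value of $\beta'$ and each $w$, the value $U(w,x_a)$ determines $\alpha'$ and hence $z$. By (\ref{e:rho}), the event has probability at most
\[
\sum_{\beta'}\sum_{w\in W}\frac1K\left(\frac{\lambda(w,\beta')}{K}+\eta\right)\le\frac14+|W|\eta\le\frac12 .
\]

So for some instance neither event occurs.~\qed

\end{document}
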